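# A Short Convergence Proof for Feasible Primal-Dual Interior-Point Methods with Non-uniform Perturbations in Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

Abstract— **This note gives a short proof of the complexity theorem of Bitlislioğlu and Jones for feasible primal-dual interior-point (PDIP) methods with safeguarded non-uniform complementarity perturbations, applied to convex quadratic programs (QP) with $M$ inequality constraints. The linearization error is treated as a small relative change of the perturbation vector. Positivity, both bounds of the symmetric neighborhood and sufficient decrease then follow from one estimate, by convexity. The resulting $\mathcal O(M\log(1/\epsilon))$ bound requires the running averages of the gap reduction parameters to stay away from zero, as they do under the safeguards proposed by those authors. The original statement does not list such a requirement. We show that it is necessary: whenever it fails, the bound fails on a QP with one variable.**

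## I. Introduction

The subject of this note is the multi-agent problem

$$
\begin{aligned}
\min_{x^i,\,y^i}\quad & \sum_{i=1}^m f^i(x^i)\\
\text{s. t.}\quad & g^i(x^i)\le 0,\quad C^ix^i=y^i,\quad i=1,\dots,m,\\
& \sum_{i=1}^m D^iy^i=d ,
\end{aligned}\tag{1}
$$

in the case where it is a convex QP. Bitlislioğlu and Jones [1] solve (1) with a PDIP method in which each agent chooses its own perturbation of the complementarity conditions. Their Theorem 1 states that, under safeguards and from a feasible starting point, step-sizes of order $1/M$ are admissible and $\mathcal O(M\log(1/\epsilon))$ iterations bring the duality gap below $\epsilon$. Here $M$ is the number of inequality constraints. The proof is deferred to the report [2], which according to its abstract extends the standard path-following result. The full text of [2] was not available to us, so we compare with the published forms of the standard argument.

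For uniform perturbations in linear programming, that argument can be found in Mizuno, Todd and Ye [6] and in Wright [9, Ch. 5]. Colombo and Gondzio [3] adapt it to the symmetric neighborhood. The closest published analysis is that of Gondzio [4, Sec. 3.2], which covers convex QPs and allows a bounded error in the complementarity equation. It rescales the Newton system, splits the second-order terms by sign to bound their $\ell_1$ norm, and adds a separate componentwise bound. A step-size restriction is then derived for each side of the neighborhood, after which the decrease of the gap remains to be checked.

The proof given here needs no rescaling, no vector norm inequality and no separate step-size restrictions. We absorb the second-order term into the perturbation vector and show that it changes each entry by at most a fixed factor. The average changes by at most the same factor, and the ratio of an entry to the average by at most its square. All requirements on the step are read off from this.

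The ingredients have precedents. Working with target vectors in the space of complementarity products is the viewpoint of Jansen, Roos, Terlaky and Vial [5]. The componentwise estimate of the second-order term is a cruder form of one in [6], and its upper half also appears in [4]. Our contribution is the reduction of the whole theorem to one relative-error estimate, together with the exact condition on the reduction parameters under which the theorem holds. No result from the cited works is used in the proofs.

## II. Preliminaries

We work in the setting of the convergence theorem of [1].

*Assumption 1:* Each $f^i$ is a convex quadratic function and each $g^i$ is affine.

*Assumption 2:* Problem (1) is strictly feasible, the sets $\{x^i:g^i(x^i)\le0\}$ are compact, and each $C^i$ has full row rank.

The second assumption serves only to make the iteration well defined.

### A. Primal-dual interior point method

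Stack the variables and constraints of the agents, and put $\mathbf C=\operatorname{blkdiag}(C^1,\dots,C^m)$ and $\mathbf D=[D^1\ \cdots\ D^m]$, with redundant coupling rows deleted. Let $Q\succeq0$ be the Hessian of $f=\sum_i f^i$ and let $G$ be the Jacobian of $g$. The strictly feasible set $\mathcal F^0$ consists of the points $z=(x,y,s,\lambda,\mu,\nu)$ with $s,\lambda\in\mathbb R^M$ positive and

$$
\begin{gathered}
\nabla f(x)+G^T\lambda+\mathbf C^T\mu=0,\qquad \mu=\mathbf D^T\nu,\\
g(x)+s=0,\qquad \mathbf Cx=y,\qquad \mathbf Dy=d .
\end{gathered}\tag{2}
$$

We write $\bar w$ for the average of the entries of $w\in\mathbb R^M$, and read vector inequalities entrywise. The complementarity products, the duality gap and its average are

$$p_j=\lambda_js_j,\qquad \eta=\lambda^Ts,\qquad \hat\eta=\bar p=\eta/M .$$

A reduction vector $\xi>0$ defines the perturbation vector $\beta$ by $\beta_j=\xi_jp_j$. At $z\in\mathcal F^0$, the Newton system [1, (8)] reads

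$$
\begin{gathered}
Q\Delta x+G^T\Delta\lambda+\mathbf C^T\Delta\mu=0,\qquad \Delta\mu=\mathbf D^T\Delta\nu,\\
G\Delta x+\Delta s=0,\qquad \mathbf C\Delta x=\Delta y,\qquad \mathbf D\Delta y=0,
\end{gathered}\tag{3}
$$

$$\lambda_j\Delta s_j+s_j\Delta\lambda_j=\beta_j-p_j,\qquad j=1,\dots,M. \tag{4}$$

Since (2) is affine, it holds at $z(t)=z+t\Delta z$ for every $t$. We write $p(t)$, $\eta(t)$ and $\hat\eta(t)$ for the values at $z(t)$. Equations (3) also give the familiar inequality

$$\Delta\lambda^T\Delta s=\Delta x^TQ\Delta x+\Delta\nu^T\mathbf D\Delta y=\Delta x^TQ\Delta x\ge0 . \tag{5}$$

The square system (3), (4) is nonsingular. Indeed, if its right-hand side is zero, then $\Delta\lambda^T\Delta s=-\sum_j(\lambda_j/s_j)\Delta s_j^2$, so (5) forces $\Delta s=\Delta\lambda=0$. The other components then vanish because $G$ (by compactness), $\mathbf C^T$ and $\mathbf D^T$ are injective.

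### B. Safeguards

Fix parameters with

$$0<\psi<\phi\le1,\qquad \alpha,\gamma\in(0,1),\qquad \gamma<1-\alpha . \tag{6}$$

For $0<a\le1$ let

$$\mathcal K_a=\{w\in\mathbb R^M:\ w>0,\ \ a\bar w\le w_j\le \bar w/a\ \ \forall j\}.$$

This set is convex, because it is defined by linear inequalities. The symmetric neighborhood is

$$\mathcal N_s=\{z\in\mathcal F^0:\ p\in\mathcal K_\psi\}.$$

The conditions [1, (9), (10)] on the reduction vector, together with the upper bound on the reduction parameter $c$, say exactly that

$$\beta\in\mathcal K_\phi,\qquad \bar\beta=c\hat\eta,\qquad 0<c\le\gamma . \tag{7}$$

In [1], a step must remain in $\mathcal N_s$ and give sufficient decrease. We take the latter condition in its standard form, and call $t\in(0,1]$ *admissible* if

$$z(t)\in\mathcal N_s\qquad\text{and}\qquad \eta(t)\le(1-\alpha t)\eta . \tag{8}$$

## III. Convergence with Non-uniform Perturbations

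### A. Step-size and complexity

Define

$$\theta=\max\Big\{\sqrt{\psi/\phi},\ \frac{\gamma}{1-\alpha}\Big\},\qquad \tau=(1-\theta)\,\phi\,\psi^3 .$$

By (6), both numbers lie in $(0,1)$. Neither depends on $M$ or on the problem data.

**Theorem 1:** Under Assumptions 1, 2 and (6), consider the iteration $z_{k+1}=z_k+t_k\Delta z_k$ from $z_0\in\mathcal N_s$, where $\Delta z_k$ solves (3), (4) for any reduction vector $\xi_k$ that satisfies (7) with $c=c_k$.

(a) At any $z_k\in\mathcal N_s$, every step-size in $(0,\tau c_k/M]$ is admissible.

(b) If each $t_k$ is $\tau c_k/M$ or any larger admissible step-size, then

$$\eta_k\le\eta_0\exp\Big(-\frac{\alpha\tau}{M}\sum_{i<k}c_i\Big).$$

(c) Suppose in addition that $\eta_0\le\epsilon^{-\kappa}$ with $\epsilon,\kappa>0$, and that

$$c_*:=\inf_{k\ge1}\ \frac1k\sum_{i<k}c_i>0 . \tag{9}$$

Then $\eta_k\le\epsilon$ for all

$$k\ge K=\Big\lceil\frac{1+\kappa}{\alpha\tau c_*}\,M\log\frac1\epsilon\Big\rceil .$$

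*Proof:* Drop the index $k$, let $0<t\le\tau c/M$, and put $e_j=\Delta\lambda_j\Delta s_j$. By (4), the new products form the convex combination

$$p(t)=(1-t)\,p+t\,w,\qquad w=\beta+te . \tag{10}$$

We first compare $w$ with $\beta$. Both $p_j$ and $\beta_j$ lie in $(0,\hat\eta/\psi]$, so (4) and the inequality $ab\le(a+b)^2$ give

$$p_je_j=(\lambda_j\Delta s_j)(s_j\Delta\lambda_j)\le(\beta_j-p_j)^2\le\hat\eta^2/\psi^2 .$$

As $p_j\ge\psi\hat\eta$, each $e_j$ is at most $\hat\eta/\psi^3$. By (5), $-e_j\le\sum_{i\ne j}e_i$, and hence $|e_j|\le M\hat\eta/\psi^3$. Therefore $|te_j|\le(1-\theta)\phi c\hat\eta\le(1-\theta)\beta_j$. Since $2-\theta\le1/\theta$, we obtain

$$\theta\beta\le w\le\beta/\theta . \tag{11}$$

Averaging (11) gives $\theta\bar\beta\le\bar w\le\bar\beta/\theta$. Thus $w>0$ and, by (7) and the choice of $\theta$,

$$\psi\le\theta^2\phi\le\frac{w_j}{\bar w}\le\frac1{\theta^2\phi}\le\frac1\psi,\qquad \bar w\le\frac{\gamma\hat\eta}{\theta}\le(1-\alpha)\hat\eta .$$

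So $w$, like $p$, lies in the convex set $\mathcal K_\psi$, and (10) yields $p(t)\in\mathcal K_\psi$ and $\hat\eta(t)\le(1-\alpha t)\hat\eta$. In particular, no product $\lambda_j(t)s_j(t)$ vanishes on $[0,\tau c/M]$, so both factors stay positive. This proves (a).

Part (b) follows from (8) and $1-\alpha t\le\exp(-\alpha t)$. For $k\ge K$ it gives $\eta_k\le\epsilon^{-\kappa}\exp(-\alpha\tau c_*k/M)\le\epsilon$, which is (c). ∎

The safeguards described in [1] directly after the theorem enforce $c_k\ge c_{\min}$ for a preset $c_{\min}>0$. In that case $c_*\ge c_{\min}$, and Theorem 1 gives the two conclusions of [1, Theorem 1]: an admissible step-size between $\tau c_{\min}/M$ and $\tau/M$, and $K=\mathcal O(M\log(1/\epsilon))$.

### B. Necessity of the condition on the reduction parameters

The proof of the theorem is complete, and this subsection concerns only its formulation. The statement printed in [1] asks for $0<c_k\le\gamma$ and mentions no further lower bound. It is known that adaptive centering can force short steps [8], and that a lack of strict complementarity limits the local convergence rate [7]. The next example uses a degenerate solution to show that the printed statement needs (9).

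Consider

$$\min\ \tfrac12x^2\qquad\text{s. t.}\quad 0\le x\le1 . \tag{12}$$

This is (1) with one agent, $y=x$ and no coupling rows, and it satisfies Assumptions 1 and 2. Here $M=2$, and (2) reduces to $s=(x,1-x)$ and $\lambda_1=x+\lambda_2$. The point $x=1/3$, $\lambda=(2/3,1/3)$ lies in $\mathcal N_s$.

**Proposition 1:** Fix parameters as in (6), and run the iteration on (12) from any point of $\mathcal N_s$, with any reduction vectors satisfying (7) and any admissible step-sizes. If $c_*=0$, there is no constant $A>0$ such that, for all small $\epsilon$, $\eta_k\le\epsilon$ whenever $k\ge A\log(1/\epsilon)$.

*Proof:* Suppose that $A$ exists, so that $\eta_k\le\exp(-k/A)$ for large $k$. We omit the iteration index where possible. The estimates below hold for all large $k$, with constants independent of $k$.

Since $x^2\le x\lambda_1\le\eta$, we have $x\to0$. In $\mathcal N_s$ the ratio $p_2/p_1$ lies in $[\psi^2,\psi^{-2}]$, so

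$$r:=\frac{\lambda_2}{\lambda_1}=\frac{p_2}{p_1}\cdot\frac{x}{1-x}=\mathcal O(x).$$

Also $0<\xi_j\le c/(\phi\psi)$ by (7). In the variables $u_j=\Delta s_j/s_j$ and $v_j=\Delta\lambda_j/\lambda_j$, the Newton system is

$$u_j+v_j=\xi_j-1\quad(j=1,2),\qquad (1-x)u_2=-xu_1,\qquad v_1=(1-r)u_1+rv_2 .$$

For $x=r=0$ and $\xi=0$ it is nonsingular, with solution $(u_1,v_1,u_2,v_2)=(-\frac12,-\frac12,0,-1)$. The actual solution therefore differs from this one by $\mathcal O(\delta)$, where $\delta=c+x$. The factors $F_j=p_j(t)/p_j=(1+tu_j)(1+tv_j)$ then satisfy

$$F_1=(1-t/2)^2+\mathcal O(\delta),\qquad F_2=1-t+\mathcal O(\delta).$$

By (5) and (10), $\hat\eta(t)\ge c\hat\eta$, so $F_1\ge\psi^2c$. Together with $F_1\ge\frac14-\mathcal O(c+x)$ and $x\to0$, this keeps $F_1$ bounded away from zero. Consequently

$$\log F_1\ge-2t-\mathcal O(\delta),\qquad \log\frac{F_2}{F_1}\le\frac{F_2-F_1}{F_1}\le-\frac{t^2}{4}+\mathcal O(\delta). \tag{13}$$

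Because $c_*=0$ and every $c_i$ is positive, $\sum_{i<k}c_i=o(k)$ along an infinite set of indices $k$. Along this set also $\sum_{i<k}\delta_i=o(k)$.

Sum the second inequality of (13) over the iterations $i<k$, where the finitely many initial iterations contribute $\mathcal O(1)$. The left side telescopes to the change in $\log(p_2/p_1)$, which is bounded. Hence $\sum_{i<k}t_i^2=o(k)$, and $\sum_{i<k}t_i=o(k)$ by the Cauchy–Schwarz inequality. Summing the first inequality of (13) now gives $\log p_1\ge-o(k)$ at these iterations $k$. This contradicts $p_1\le\eta_k\le\exp(-k/A)$. ∎

Any sequence $c_k\in(0,\gamma]$, for example $c_k=\gamma/(k+1)$, can be realized in (7) by taking $\beta=c_k\hat\eta\mathbf 1$. The hypothesis $\eta_0\le\epsilon^{-\kappa}$ holds for all small $\epsilon$. A sequence of reduction parameters therefore yields the $\mathcal O(M\log(1/\epsilon))$ bound on all problems satisfying Assumptions 1 and 2 if and only if it satisfies (9).

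### C. Conclusion

For feasible PDIP iterations on convex QPs, the complexity theorem of [1] follows from the relative-error estimate (11) and the convexity of $\mathcal K_\psi$. The hypotheses $\psi<\phi$ and $\gamma<1-\alpha$ together say that $\theta<1$, which leaves room for the linearization error. The proof covers all parameters and reduction vectors allowed in [1]. The iteration bound is obtained under (9), which by Proposition 1 excludes only sequences of reduction parameters for which the bound is false.
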